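# A Transportation Problem with Minimum Quantity Commitment and Nonmetric Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the transportation problem with a minimum quantity commitment (MQC), in which every selected carrier must receive at least $b$ cargos. Lim, Wang, and Xu gave a $2b$-approximation for metric costs, and later work replaced $2b$ by a constant. We extend the constant guarantee beyond metric costs. For arbitrary nonnegative costs, we find in polynomial time an allocation that satisfies the MQC without violation. It costs at most 1200 times the optimum when each cargo is charged for its cheapest route of at most nine legs to its carrier. Hence, if no direct cost exceeds $\lambda$ times the cost of such a route, the approximation factor is $1200\lambda$, which is optimal up to a constant unless $P=NP$. Under the usual $\lambda$-relaxed triangle inequality, the factor is $1200\lambda^2$. For metric costs, we obtain constant factors for $\ell_p$ norms and ordered norms of the cargo costs. We do not improve the best constant for the total metric cost.

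*Key words:* minimum quantity commitment; lower-bounded facility location; relaxed triangle inequality; approximation algorithms

## 1. Introduction

Let $I=\{1,\dots,m\}$ be a set of carriers and $J=\{1,\dots,n\}$ a set of customers. Customer $j$ has $d_j$ cargos, and carrier $i$ charges $c_{i,j}\ge0$ for each of them. We also allow a cost $f_i\ge0$ for selecting carrier $i$. Given a positive integer $b\le D=\sum_jd_j$, the *transportation problem with MQC* asks for a set $M\subseteq I$ and nonnegative integers $z_{i,j}$ that minimize

$$\sum_{i\in M}f_i+\sum_{i\in M}\sum_{j\in J}c_{i,j}z_{i,j}\tag{1}$$

subject to

$$\sum_{i\in M}z_{i,j}=d_j\quad(j\in J),\qquad\sum_{j\in J}z_{i,j}\ge b\quad(i\in M).\tag{2}$$

We denote the minimum by $OPT$. Costs are rational, and demands may be given in binary.

Lim, Wang, and Xu (2006) studied the case $f=0$. They showed that the nonmetric version, which was their main concern, has no finite approximation factor unless $P=NP$. For the metric version, their Theorem 6 gives the factor $2b$. This paper addresses the instances between these two versions.

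A *route* is a walk in the complete bipartite graph on $I\cup J$. Its edges are called *legs*, and its cost is the sum of their costs. Let $c^{(h)}$ denote the cost of a cheapest route with at most $h$ legs between two vertices. Let $\lambda_h$ be the least $\lambda\ge1$ such that

$$c_{i,j}\le\lambda\,c^{(h)}_{i,j}\quad\text{for all }i\in I,\ j\in J,$$

with $\lambda_h=\infty$ if there is none. The metric version is the case $\lambda_3=1$, and $\lambda_3\le\lambda$ is the usual $\lambda$-relaxed triangle inequality. A route with three to nine legs from a customer to a carrier splits into three segments of one or three legs each. Applying the relaxed inequality to each segment, and then to the three resulting legs, gives

$$\lambda_9\le\lambda_3^2.\tag{3}$$

To illustrate, place carriers and customers alternately on a line at unit spacing, and let the cost be the squared distance. Then $\lambda_3\le3$ and $\lambda_9\le9$. However, the two ends are joined by a route of cost $\Theta(n)$, whereas their direct cost is $\Theta(n^2)$. Thus no metric is within a constant factor of these costs, and a guarantee for metric costs gives no constant for them.

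Our main result, Theorem 2, assumes nothing about the costs. It finds a solution of (2) whose cost under $c^{(9)}$ is at most $1200\,OPT$, where $OPT$ is measured under the direct costs $c$. It has three consequences.

1. The approximation factor is $1200\lambda_9$, independently of $b$, $m$, and $n$. By Theorem 1, the best possible factor is $\Theta(\lambda_9)$ unless $P=NP$.
2. Under the relaxed triangle inequality, the factor is $1200\lambda_3^2$. For fixed $b$, we also obtain a factor linear in $\lambda_3$ (Theorem 3).
3. For metric costs and $f=0$, there are constant factors for $\ell_p$ norms and ordered norms of the cargo costs (Theorem 4).

The improvement lies in the hypothesis and in the objectives covered. For metric costs and objective (1), the factor 82.6 of Ahmadian and Swamy (2012) is much smaller than ours.

We review related work in §2 and give the lower bound in §3. The algorithm and its guarantee are presented in §4, other objectives in §5, and conclusions in §6.

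## 2. Literature Review

The metric problem is also called lower-bounded facility location. Guha, Meyerson, and Munagala (2000) and Karger and Minkoff (2000) gave constant factors while violating the commitment. Svitkina (2010) obtained the factor 448 without violation, and Ahmadian and Swamy (2012) reduced it to 82.6. Li (2019) obtained 4000 for carrier-dependent minimum quantities. These three algorithms send cargo directly between places that a reference solution connects only by a long chain of reassignments. They therefore use the triangle inequality on routes with arbitrarily many legs.

Less is known for other costs and objectives. Fernandes et al. (2015) studied squared metrics without lower bounds. With lower bounds, Arutyunova and Schmidt (2021) handled squared metrics by relaxing the constraints. Goyal, Jaiswal, and Kumar (2020) handled them in time exponential in the number of selected facilities. Ahmadian and Swamy (2016) gave a 3-approximation for the maximum cargo cost. We are not aware of a published polynomial-time algorithm that satisfies (2) and has a factor depending only on $\lambda_3$, or a constant factor for ordered norms.

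We use several earlier ideas:

- The first phase is the primal-dual method of Jain and Vazirani (2001), with a radius term added to the selection cost as in Ahmadian and Swamy (2012).
- The auxiliary facility location problem and the merging of nearest neighbors follow Svitkina (2010) and Ahmadian and Swamy (2012). The latter also close some demand points of an overloaded source.
- Passing load along a tree in short steps appears in capacitated $k$-center algorithms (Khuller and Sussmann 2000).
- The threshold functions in §5 come from work on ordered $k$-median (Byrka, Sornat, and Spoerhase 2018; Chakrabarty and Swamy 2019).

Our contribution is the links of §4.2 and the reallocation of §4.4, which together keep every cargo within nine legs of its carrier.

## 3. Complexity

We first show that the factor must grow at least linearly with the violation of the triangle inequality.

**Theorem 1.** *There is an absolute constant $\gamma>0$ with the following property. Fix $b\ge3$ and a rational $\lambda\ge1$. Unless $P=NP$, no polynomial algorithm has a factor below $\gamma\lambda$ on the instances with $f=0$ and all costs in $\{1,\lambda\}$. These instances satisfy $\lambda_h\le\lambda$ for every $h$.*

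*Proof.* See Appendix A.

## 4. The Approximation Algorithm

We split every cargo into four *pieces*, each of weight $1/(4b)$. For a set $X$ of pieces, $|X|$ denotes its weight. For a function $\varphi$ on pieces, we write $\varphi(X)=\sum_{x\in X}\varphi(x)/(4b)$. A piece inherits the costs and routes of its customer.

We also divide every $f_i$ by $b$. This divides the objective by $b$, and $OPT$ refers to the scaled value in §4 and Appendices B–D. The MQC now requires a load of weight at least 1.

It suffices to allocate pieces. Once $M$ is fixed, (2) is a network flow system with integer data. Hence whole cargos can be allocated at no greater cost, for any cost matrix.

### 4.1. Cores and Cells

The *core* $K_i$ of carrier $i$ consists of its $3b$ cheapest pieces, so $|K_i|=3/4$. Let $R_i$ be the largest cost of a piece in $K_i$, and put $P_i=f_i+\frac34R_i$.

Each customer $j$ has a value $\alpha_j$ that grows from zero at unit speed. Carrier $i$ becomes *tight* at the first time $t_i$ at which

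$$\sum_j(d_j/b)(\alpha_j-c_{i,j})^+=P_i.$$

The value $\alpha_j$ stops growing as soon as $\alpha_j\ge c_{i,j}$ for a tight carrier $i$, which we call the *witness* of $j$.

When all values have stopped, say that $j$ is *tied* to a tight carrier $i$ if $\alpha_j>c_{i,j}$ or if $K_i$ contains a piece of $j$. Scan the tight carriers in nondecreasing order of $t_i$. Keep a carrier if it shares no tied customer with a previously kept one. Let $N$ be the set of kept carriers. Their cores are pairwise disjoint.

Every piece receives a *home* in $N$. A piece $x\in K_v$ with $v\in N$ has home $v$, and we set $s(x)=c_{v,x}$. For any other piece $x$, belonging to customer $j$, the home $v$ is given by the first rule that applies:

1. the carrier $v\in N$ with $\alpha_j>c_{v,j}$;
2. the witness of $j$, if it was kept;
3. a kept carrier that caused the witness to be rejected.

For such a piece, we set $s(x)=c^{(3)}_{v,x}$. The *cell* $C_v$ consists of the pieces with home $v$. Put

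$$S=\sum_{v\in N}s(C_v),\qquad Q=\frac34\sum_{v\in N}R_v,\qquad f(N)=\sum_{v\in N}f_v.$$

**Lemma 1.** *We have $S+3f(N)+2Q\le12\,OPT$ and $Q\le4\,OPT$.* (See Appendix B.)

If $N$ has one carrier, that carrier receives all cargo and we are done. We assume from now on that it has at least two.

### 4.2. Links Between Cores

For $i\in I$ and $v\in N$, let $\rho(i,v)$ be the least $\rho$ for which the set $\{x\in K_v:c_{i,x}\le\rho\}$ weighs more than $3/8$. Call this set $Y(i,v)$. For a fixed $v$, any two of these sets intersect, because each contains more than half of $K_v$. Define

$$a(v,j)=\min_{i\in I}\{c_{i,j}+\rho(i,v)+R_v\},\qquad w(u,v)=\min_{j\in J}\{a(u,j)+a(v,j)\}.$$

A *link* is a pair $e=\{u,v\}$ of distinct carriers in $N$, and its length is $w(e)=w(u,v)$. Fix a customer $j_e$ attaining $w(e)$. Fix carriers $i_{e,u}$ and $i_{e,v}$ attaining $a(u,j_e)$ and $a(v,j_e)$. Write $Y_{e,v}=Y(i_{e,v},v)$.

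**Lemma 2.**

(a) *For $v\in N$ and $j\in J$, we have $c^{(3)}_{v,j}\le a(v,j)$.*

(b) *For every link $e=\{u,v\}$, we have $c^{(6)}_{u,v}\le w(e)$.*

(c) *For links $e=\{v,u\}$ and $e'=\{u,v'\}$ and every $x\in Y_{e,v}$, we have $c^{(9)}_{v',x}\le w(e)+w(e')$.*

*Proof.* For (a), let $i$ attain $a(v,j)$, and take the route $j,i,y,v$ with $y\in Y(i,v)$. Joining two such routes at $j_e$ gives (b). For (c), choose $y\in Y_{e,u}\cap Y_{e',u}$ and $y'\in Y_{e',v'}$. The route

$$x,\ i_{e,v},\ j_e,\ i_{e,u},\ y,\ i_{e',u},\ j_{e'},\ i_{e',v'},\ y',\ v'$$

has nine legs. Its first four legs cost at most $w(e)$, and the other five cost at most $w(e')$. □

For $v\in N$, let $p(v)$ be a carrier $u\in N\setminus\{v\}$ that minimizes $c^{(6)}_{v,u}$, and let $\ell_v$ be the minimum. Ties are broken by a fixed order of the unordered pairs. Thus every cycle of the map $p$ has length two.

### 4.3. An Auxiliary Facility Location Problem

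Give each edge $vj$ of the complete bipartite graph on $N\cup J$ the length $a(v,j)$. Its shortest-path distances form a metric, in which we define the following instance.

- Each $v\in N$ has demand $1/4$.
- Each $j\in J$ has a free source, whose capacity is the weight of the pieces of $j$ outside all cores of $N$.
- Each $v\in N$ has an uncapacitated source with opening cost $F_v/16$. Here $F_v=\ell_v$ if $|C_v|<3/2$, and $F_v=0$ otherwise.

We use the following result of Ahmadian and Swamy (2012, Theorem 4.2), with the standard loss from stopping local search in polynomial time.

> Consider metric facility location with splittable demands in which every facility is uncapacitated or has zero opening cost. For every fixed $\varepsilon>0$, a polynomial algorithm finds a solution of total cost at most $(1+\varepsilon)(2F+3C)$, where $F$ and $C$ are the opening and shipping costs of any solution.

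We take $\varepsilon=0.01$. Let $T\subseteq N$ be the set of opened uncapacitated sources, let $\hat F=\sum_{v\in T}F_v$, and let $\hat C$ be the shipping cost. By flow integrality, all shipments may be taken as multiples of $1/(4b)$.

**Lemma 3.** *The auxiliary instance has a solution whose opened sources satisfy $\sum F_v\le20(S+OPT)$ and whose shipping cost is at most $5\,OPT+\frac{11}{3}Q$.* (See Appendix C.)

Multiplying the quoted guarantee by 16, we obtain

$$\hat F+16\hat C\le1.01\,(40S+176Q+280\,OPT).\tag{4}$$

### 4.4. Reallocation

The auxiliary shipments can follow long paths and can overload a source. We convert them in four steps.

**Step 1: Change homes.** Send every shipment along a shortest path. For a shipment from a free source $j$, let $u$ be the first carrier on its path. Give the corresponding noncore pieces of $j$ the new home $u$, and call them *entrants* of $u$. Let $r_u$ be the total weight of the entrants of $u$. Let $E$ be the total cost of all these first edges.

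Replace every remaining path segment $u,j,v$ by the link $\{u,v\}$. This gives a flow on links with

$$r_v+\operatorname{in}(v)-\operatorname{out}(v)\ge1/4\tag{5}$$

for every $v\notin T$. Take a basic minimum-cost flow $g$ with the same net inflow at every carrier. Its support is a forest, and its cost $L=\sum_eg_ew(e)$ satisfies $E+L\le\hat C$.

**Step 2: Waive some commitments temporarily.** Call a link *thick* if $g_e>1/8$. Let $W_0$ consist of $T$ and the ends of the thick links. Delete every link whose flow enters $W_0$. All remaining flows are at most $1/8$, and (5) still holds outside $W_0$.

Root each remaining tree arbitrarily. The links from any $u\in W_0$ to its children all carry flow away from $u$. Divide these children greedily into *full groups*, each with total flow in $(1/8,1/4]$, and a possibly empty *last group* with total flow at most $1/8$. In each full group, choose a child with a shortest link and call it the *donor*. Let $W$ consist of $W_0$ and all donors.

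**Step 3: Move pieces.** Start with every piece at its home, and do the following.

(a) If the link $e$ from $v$ to its parent carries flow toward the parent, then $v$ offers weight $g_e$ from $Y_{e,v}$.

(b) Let $u\notin W_0$. Supply each child that receives flow from $u$ with exactly that flow amount. Use the offers of the other children first, and then the entrants of $u$. Unused offers go to $u$, unless $u$ is a donor, in which case they stay at home.

(c) Let $u\in W_0$. Each donor $v$ among its children supplies the other members of its group with their flow amounts, using $Y_{\{u,v\},v}$. Carrier $u$ supplies the last group from its own core.

**Step 4: Merge.** Call a carrier in $W$ *short* if its load is now below 1. Initially all short carriers are undecided. Repeatedly choose an undecided $v$ that is not $p(u)$ for any undecided $u$. If there is no such carrier, choose any undecided $v$. Close $v$, move its load to $p(v)$, and declare both $v$ and $p(v)$ decided. Let $M$ be the set of carriers in $N$ that remain open.

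**Lemma 4.** *These steps are well defined, and every carrier in $M$ has load at least 1. The pieces have total cost at most $5S+\hat F+16\hat C$ under $c^{(9)}$.* (See Appendix D.)

### 4.5. The Performance Guarantee

**Algorithm 1.**

1. Compute $N$, the cores, and the cells as in §4.1.
2. If $N$ has one carrier, set $M=N$ and go to line 5.
3. Construct and solve the auxiliary instance of §4.3.
4. Obtain $M$ by the four steps of §4.4.
5. Return $M$ and an integral solution $z$ of (2) that has minimum cost under $c^{(9)}$.

Appendix E shows that the running time is polynomial.

**Theorem 2.** *For arbitrary nonnegative $c$ and $f$, Algorithm 1 returns a solution of (2) with*

$$\sum_{i\in M}f_i+\sum_{i\in M}\sum_{j\in J}c^{(9)}_{i,j}z_{i,j}\le1200\,OPT.$$

*Whenever $\lambda_9$ is finite, its cost (1) is therefore at most $1200\lambda_9\,OPT\le1200\lambda_3^2\,OPT$.*

*Proof.* We work in the scaled instance. If $N$ has one carrier, Lemma 1 gives the bound $12\,OPT$. Otherwise, Lemma 4 and (4) bound the cost under $c^{(9)}$ by

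$$
\begin{aligned}
f(N)+5S+\hat F+16\hat C
&\le1.01\,[f(N)+45S+176Q+280\,OPT]\\
&\le1.01\,[45(S+3f(N)+2Q)+86Q+280\,OPT].
\end{aligned}
$$

By Lemma 1, this is at most $1.01(540+344+280)\,OPT\le1200\,OPT$. Line 5 does not increase the cost. The last assertion follows from the definition of $\lambda_9$ and (3). □

By Theorem 1, the order of the factor in $\lambda_9$ is optimal. For fixed $b\ge3$, the next theorem attains the optimal order in $\lambda_3$ as well.

**Theorem 3.** *When $\lambda_3$ is finite, there is a polynomial algorithm with factor $3(b+1)\lambda_3$.*

*Proof.* See Appendix B.

## 5. Other Objectives

In this section, $c$ is metric and $f=0$. A solution determines a vector $q\in\mathbb R_+^D$ of individual cargo costs. Let $\operatorname{Top}_k(q)$ be the sum of its $k$ largest entries. An *ordered norm* has the form $\sum_{k=1}^D\omega_k\operatorname{Top}_k(q)$ with $\omega_k\ge0$.

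**Theorem 4.** *Suppose that $c$ is metric and $f=0$.*

(a) *Let $\psi\ge0$ be nondecreasing, with the rational values $\psi(c_{i,j})$ given. In polynomial time we can find a solution $q$ such that $\sum_r\psi(q_r/9)\le1200\sum_r\psi(q_r^*)$ for every solution $q^*$.*

(b) *For every fixed integer $p\ge1$, the $\ell_p$ norm can be approximated within $9\cdot1200^{1/p}$.*

(c) *Every ordered norm, given by its $D$ weights, can be approximated within an absolute constant in polynomial time.*

*Proof.* For (a), apply Theorem 2 to the costs $\psi(c_{i,j})$. By the triangle inequality, any route with at most nine legs from $j$ to $i$ has a leg of original cost at least $c_{i,j}/9$. The route therefore has new cost at least $\psi(c_{i,j}/9)$. Part (b) is the case $\psi(y)=y^p$.

For (c), let $q_1^*\ge\dots\ge q_D^*$ be optimal. For each power of two $k\le D$, let $\tau_k$ be the smallest member of

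$$\{2^{-r}q_1^*:0\le r\le\lceil\log_2D\rceil\}$$

that is at least $q_k^*$. There are at most $mn$ choices for $q_1^*$, and $O(D^2)$ monotone sequences $\tau$ for each choice. We try them all.

For the correct choice, $q_k^*\le\tau_k\le2q_k^*+q_1^*/D$. Hence

$$k\tau_k+\sum_r(q_r^*-\tau_k)^+\le3\operatorname{Top}_k(q^*).$$

Let $k'$ denote the largest power of two not exceeding $k$. Apply (a) with $\psi(y)=\sum_k\omega_k(y-\tau_{k'})^+$. Since

$$\operatorname{Top}_k(q)\le2\operatorname{Top}_{k'}(q)\le18\Big[k'\tau_{k'}+\sum_r(q_r/9-\tau_{k'})^+\Big],$$

the resulting norm is at most $18\cdot1200\cdot3$ times the optimum. □

## 6. Conclusion

A constant guarantee for the transportation problem with MQC needs the triangle inequality only approximately, and only on routes of at most nine legs. The optimal factor is linear in the violation on such routes, unless $P=NP$. Under the three-leg relaxed inequality and for unrestricted $b$, the optimal order lies between $\lambda_3$ and $\lambda_3^2$, and we leave this gap open. We also leave open the extension to carrier-dependent minimum quantities.

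## Appendix A. Proof of Theorem 1

We use the following theorem of Petrank (1994). There is a constant $\gamma_0>0$ for which it is NP-hard to distinguish two kinds of three-dimensional matching instances with $k$ elements on each side: those with a perfect matching, and those in which every matching has at most $(1-\gamma_0)k$ triples.

Write $b=b_1+b_2+b_3$, where each $b_r$ is an integer and $b_r\ge t=\lfloor b/3\rfloor\ge b/5$. Each element on side $r$ becomes a customer with demand $b_r$. Each triple becomes a carrier with cost 1 for its three elements and cost $\lambda$ for all others. Call these two kinds of cargo *inside* and *outside* cargo for that carrier. All costs lie in $[1,\lambda]$, so $\lambda_h\le\lambda$. A perfect matching gives a solution of cost $kb$.

Suppose instead that every matching has at most $(1-\gamma_0)k$ triples, and consider any solution. Call a selected carrier *clean* if it has fewer than $t/2$ outside cargos. A clean carrier misses fewer than $t/2$ of its $b$ possible inside cargos. It therefore holds more than half of the demand of each of its three elements. Consequently, the clean carriers form a matching and hold at most $(1-\gamma_0)kb$ inside cargos.

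Every other selected carrier has at most $b$ inside cargos and at least $b/10$ outside cargos. If $O$ is the total number of outside cargos, then

$$kb\le(1-\gamma_0)kb+10\,O+O.$$

The cost is thus at least $\lambda\gamma_0kb/11$. Take $\gamma=\gamma_0/11$. □

## Appendix B. Proofs of Lemma 1 and Theorem 3

We run §4.1 with cores of weight $\theta\in\{3/4,1\}$. Accordingly, $P_i=f_i+\theta R_i$ and $Q=\theta\sum_{v\in N}R_v$. Put $A=\sum_j(d_j/b)\alpha_j$.

First, every tight carrier satisfies $R_i\le t_i$. Otherwise the pieces contributing to $i$ at time $t_i$ have cost below $R_i$, so they lie in $K_i$. Their total contribution is then at most $\theta t_i<\theta R_i\le P_i$, a contradiction.

Next, suppose that $i$ is tight and $\alpha_j>c_{i,j}$. Customer $j$ stops no later than time $\max\{t_i,c_{i,j}\}$, so $\alpha_j\le t_i$. It follows that every customer tied to $i$ has $c_{i,j}\le t_i$. It also follows that the contributions to $i$ do not grow after time $t_i$.

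Consider the three rules for choosing a home, as if they were applied to all pieces.

- Under rule 1, the home costs $c_{v,j}$, and $j$ contributes $\alpha_j-c_{v,j}$ to that carrier and to no other kept carrier.
- Under rule 2, the home costs at most $\alpha_j$.
- Under rule 3, the witness $i$ shares a tied customer $j'$ with the home $v$, and $t_v\le t_i\le\alpha_j$. The route $j,i,j',v$ then costs at most $3\alpha_j$.

Under rules 2 and 3, customer $j$ contributes to no kept carrier. Hence the total cost $S_0$ of these routes satisfies $S_0+3\sum_{v\in N}P_v\le3A$. Giving the core pieces their actual homes adds at most $Q$. Therefore,

$$S+3f(N)+2Q\le3A,\qquad Q\le A.\tag{6}$$

Fix an optimal solution with selected set $M^*$. For $o\in M^*$, let $X_o$ be its pieces and let $\Gamma_o=c_o(X_o)$ be their cost. The contributions to $o$ never exceed $P_o$, so

$$A\le\sum_{o\in M^*}(P_o+\Gamma_o)=OPT+\theta\sum_{o\in M^*}R_o.$$

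For $\theta=3/4$, pieces of weight at least $1/4$ in $X_o$ have cost at least $R_o$. Thus $R_o\le4\Gamma_o$ and $A\le4\,OPT$. Together with (6), this proves Lemma 1.

For $\theta=1$, at least one whole cargo of $o$ has cost at least $R_o$. Thus $R_o\le b\Gamma_o$ and $A\le(b+1)\,OPT$. Every cell now has weight at least 1, so sending all pieces home is feasible. By (6), its direct cost is at most $3(b+1)\lambda_3\,OPT$. Reallocating whole cargos optimally under $c$ proves Theorem 3. □

## Appendix C. Proof of Lemma 3

We keep $M^*$, $X_o$, and $\Gamma_o$ from Appendix B. Let $o(x)$ be the optimal carrier of piece $x$.

Say that $v\in N$ is *attached* to $o\in M^*$ if $|K_v\cap X_o|\ge1/2$. Each $v$ is attached to at most one $o$. For every $o$ that has attached carriers, choose one of them as its *partner*. Open the uncapacitated source at every carrier in $N$ that is not a partner. Each opened source meets its own demand at zero cost.

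**Shipping cost.** Let $v$ be the partner of $o$. The pieces of $K_v$ whose cost to $o$ is below $\rho(o,v)$ weigh at most $3/8$. Hence pieces of weight at least $1/8$ in $X_o$ have cost at least $\rho(o,v)$, and

$$\rho(o,v)\le8\Gamma_o.$$

Choose $B_o\subseteq X_o$ of weight 1 that contains $K_v\cap X_o$. For each $x\in B_o\setminus K_v$, belonging to customer $j$, send its weight from $j$ to $v$. If $x$ lies in no core of $N$, take this weight from the free source at $j$. If $x\in K_u$ for some $u\in N$, first send it from $u$ to $j$.

Carrier $v$ receives $1-|K_v\cap X_o|$ and sends at most $3/4-|K_v\cap X_o|$. Its net inflow is thus at least $1/4$. The sets $B_o$ are disjoint, so no free source is overused. Decomposing this flow into paths gives a feasible auxiliary solution of no greater cost.

We have $|B_o\setminus K_v|\le1/2$ and $a(v,j)\le c_{o,j}+\rho(o,v)+R_v$. The flow into $v$ therefore costs at most

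$$\Gamma_o+\tfrac12(8\Gamma_o+R_v)=5\Gamma_o+\tfrac12R_v.$$

If $j$ has a piece in $K_u$, choosing $i=u$ in the definition of $a$ gives $a(u,j)\le3R_u$. The flow out of $u$ therefore costs at most $\frac94R_u$. The total is at most

$$5\,OPT+\frac{11}{4}\sum_{v\in N}R_v=5\,OPT+\frac{11}{3}Q.$$

**Opening cost.** Only a nonpartner $v$ with $|C_v|<3/2$ contributes. Say that $o$ is *concentrated* at $v$ if $|X_o\cap C_v|>\frac34|X_o|$. At most one $o$ is concentrated at $v$, because each such $o$ occupies weight more than $3/4$ in $C_v$.

If $o$ is concentrated at $v$, then $|X_o|<2$ and $|X_o\setminus C_v|<1/2$. Thus no carrier other than $v$ can be attached to $o$. Since $v$ is not a partner, it is not attached to $o$ either, and $|K_v\cap X_o|<1/2$. Consequently, pieces of weight at least $1/4$ in $K_v$ have an optimal carrier that is not concentrated at $v$.

Put $\zeta(x)=s(x)+c_{o(x),x}$. The weighted sum of $\zeta$ over all pieces is at most $S+OPT$. Take one of the pieces $x\in K_v$ just described, and let $o=o(x)$. Since $|X_o\setminus C_v|\ge|X_o|/4$, some $x'\in X_o\setminus C_v$ satisfies $\zeta(x')\le4\zeta(X_o)/|X_o|$.

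Follow the route $v,x,o,x'$, and continue to the home of $x'$. This route has at most six legs and ends at a carrier of $N$ other than $v$. Hence

$$\ell_v\le\zeta(x)+4\,\frac{\zeta(X_{o(x)})}{|X_{o(x)}|}.$$

Take the weighted sum over these pieces $x$, and then sum over $v$. The cores are disjoint, so $\frac14\sum_v\ell_v\le5(S+OPT)$, where the sum is over the contributing carriers. □

## Appendix D. Proof of Lemma 4

**Step 3 is possible.** Each set $Y_{e,v}$ weighs more than $3/8$, and each core weighs $3/4$. A carrier in $W_0$ gives at most $1/8$ in (a) and at most $1/8$ in (c). A donor makes no offer in (a) and gives at most $1/4$ in (c). Every other carrier gives at most $1/8$ of its core. Thus the required core pieces are available.

Let $u\notin W_0$. Let $U$ be the total offer of its children, and let $O$ be the total flow it sends to its children. Its inflow from its parent is at most $1/8$. By (5), $O-U\le r_u+1/8-1/4<r_u$. Hence its entrants suffice in (b).

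**Loads after Step 3.** A carrier $v\notin W$ starts with weight at least $3/4+r_v$. Its load changes by at least $\operatorname{in}(v)-\operatorname{out}(v)$, so (5) gives a load of at least 1.

A carrier in $W$ receives no pieces in Step 3 and keeps core pieces of weight at least $1/2$. In particular, every piece held by a short carrier is still at its home from Step 1.

**Loads after Step 4.** We claim that $p(v)$ remains open whenever $v$ is closed. It cannot be closed later, because it is declared decided together with $v$.

Suppose that it was closed earlier, while $v$ was undecided. At that moment, every undecided carrier was the image under $p$ of an undecided carrier. Thus $p$ permuted the undecided carriers, in cycles of length two. Closing $p(v)$ would then have made $v$ decided, a contradiction.

Every short carrier that remains open receives the load of a closed one. Its final load is therefore at least $1/2+1/2$. All other open carriers already have load at least 1.

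**Cost.** After Step 1, every piece has a route of at most three legs to its home. By Lemma 2(a), these routes cost at most $S+E$ in total. Each piece subsequently moves at most once, in one of three ways:

- It moves across one link $e$. Lemma 2(b) extends its route by at most six legs, at an additional cost of at most $w(e)$.
- It moves between two children of the same parent. It then belongs to $Y_{e,v}$, where $v$ is its home and $e$ is the parent link of $v$. Lemma 2(c) gives a route of at most nine legs, whose cost is at most the sum of the two link lengths.
- It moves from a closed carrier $v$ to $p(v)$. This extends its route by at most six legs, at an additional cost of at most $\ell_v$.

Let $L_1$ be the cost of the thick links under $g$, and let $L_0=L-L_1$. The moves in Step 3(a) and (b) charge each link for at most its flow. In Step 3(c), a donor's link is no longer than any other link in its group. Thus Step 3 adds at most $2L_0$.

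Step 4 moves weight less than 1 from each closed carrier. Its additional cost is at most the sum of $\ell_v$ over the short carriers. Each short carrier falls in at least one of four classes.

1. An end of a thick link $e$ has $\ell_v\le w(e)\le8g_ew(e)$. These carriers contribute at most $16L_1$.
2. A donor has $\ell_v\le8\sum g_ew(e)$, where the sum is over its group. Donors contribute at most $8L_0$.
3. A carrier $v\in T$ with $|C_v|<3/2$ has $\ell_v=F_v$. These carriers contribute at most $\hat F$.
4. A carrier $v\in T$ with $|C_v|\ge3/2$ gives away at most $1/4$ in Step 3. If it is short, pieces of $C_v$ weighing more than $1/4$ must have changed to another home in Step 1. For each such piece $x$, belonging to customer $j$ and with new home $u$, we have $\ell_v\le s(x)+a(u,j)$. Averaging over these pieces shows that this class contributes at most $4(S+E)$.

The total cost is at most

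$$S+E+2L_0+16L_1+8L_0+\hat F+4(S+E)\le5S+\hat F+16(E+L).$$

Since $E+L\le\hat C$, the lemma follows. □

## Appendix E. Time Complexity

Pieces of one customer that have the same role are stored as a count, so cargos are never listed individually. The values $c^{(3)}$, $c^{(6)}$, and $c^{(9)}$ require a constant number of min-plus matrix products. The process in §4.1 has $O(mn)$ events, as in Jain and Vazirani (2001). The quantities in §4.2 are weighted medians and minima over polynomially many values.

The algorithm quoted in §4.3 adds, deletes, or swaps uncapacitated sources. It evaluates each candidate by a minimum-cost flow, so the demands affect its running time only through their encoding length. The remaining work consists of shortest-path computations, two minimum-cost flows, and operations on a forest with at most $m$ vertices. Algorithm 1 is therefore polynomial in the input length.

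## References

Ahmadian, S., C. Swamy. 2012. Improved approximation guarantees for lower-bounded facility location. *Proc. WAOA*. Theorem numbering follows arXiv:1104.3128.

Ahmadian, S., C. Swamy. 2016. Approximation algorithms for clustering problems with lower bounds and outliers. *Proc. ICALP*. arXiv:1608.01700.

Arutyunova, A., M. Schmidt. 2021. Achieving anonymity via weak lower bound constraints for $k$-median and $k$-means. *Proc. STACS*.

Byrka, J., K. Sornat, J. Spoerhase. 2018. Constant-factor approximation for ordered $k$-median. *Proc. STOC*.

Chakrabarty, D., C. Swamy. 2019. Approximation algorithms for minimum norm and ordered optimization problems. *Proc. STOC*.

Fernandes, C. G., L. A. A. Meira, F. K. Miyazawa, L. L. C. Pedrosa. 2015. A systematic approach to bound factor-revealing LPs and its application to the metric and squared metric facility location problems. *Math. Programming* **153**. arXiv:1111.1672.

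Goyal, D., R. Jaiswal, A. Kumar. 2020. FPT approximation for constrained metric $k$-median/means. arXiv:2007.11773.

Guha, S., A. Meyerson, K. Munagala. 2000. Hierarchical placement and network design problems. *Proc. FOCS*, 603–612.

Jain, K., V. V. Vazirani. 2001. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *J. ACM* **48**(2) 274–296.

Karger, D. R., M. Minkoff. 2000. Building Steiner trees with incomplete global knowledge. *Proc. FOCS*, 613–623.

Khuller, S., Y. J. Sussmann. 2000. The capacitated $K$-center problem. *SIAM J. Discrete Math.* **13**(3) 403–418.

Li, S. 2019. On facility location with general lower bounds. *Proc. SODA*. arXiv:1805.02244.

Lim, A., F. Wang, Z. Xu. 2006. A transportation problem with minimum quantity commitment. *Transportation Sci.* **40**(1) 117–129.

Petrank, E. 1994. The hardness of approximation: Gap location. *Comput. Complexity* **4** 133–157.

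Svitkina, Z. 2010. Lower-bounded facility location. *ACM Trans. Algorithms* **6**(4), Article 69.
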